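\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf
A short proof of a sample-based observability theorem\\ for discrete-time systems with real eigenvalues
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Krauss, Lopez and M\"uller proved that any $2n-1$ output samples determine the state of an $n$-th order single-output linear discrete-time system, provided that $A$ has real nonzero eigenvalues and $(A^2,C)$ is observable. We derive this theorem from one telescoping sum and the Cayley--Hamilton theorem. The proof needs no Jordan form, no rule of signs and no calculus, and repeated eigenvalues require no separate treatment. Under the same assumptions, the argument also gives the known optimal bound of $2n-2$ samples for $n\geq 2$.
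\end{abstract}

\section{INTRODUCTION}

When measurements are costly or triggered by events, the output of a system is known only at scattered time instances. An observable system may then fail to reveal its state, and one asks how many samples are enough if their positions cannot be chosen. For continuous-time linear systems, this question was treated in \cite{wang} and \cite{zeng}.

The discrete-time problem was studied by Krauss, Lopez and M\"uller \cite{klm}. Their main result on arbitrary sampling instances, \cite[Thm.~1]{klm}, concerns single-output systems of order $n$ with real nonzero eigenvalues. It states that any $2n-1$ samples suffice if $(A^2,C)$ is observable. The proof passes to Jordan coordinates and turns a dependence between sampled rows into a polynomial with $n$ terms. Each Jordan block is shown to produce a root of matching multiplicity, and Descartes' rule of signs then gives a contradiction.

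A second route is through the zeros of linear recurrences. It appears in recent work of Rajaei \cite{raj} on phase retrieval, where the Jordan form is used to write the output as an exponential polynomial. Its even and odd parts are extended to real arguments, and a bound on the real zeros of such functions is applied to each. Finer results of Hagedorn \cite{hag} for simple roots and of Dreibelbis \cite{dre} for multiple roots, both as quoted in \cite{raj}, amount to the bound of $2n-2$ samples for $n\geq2$. This bound is optimal \cite[Thm.~10]{raj}.

Both routes compute the powers of $A$ explicitly and then call on a theorem that counts real zeros. Our contribution is a proof with neither step. We show that a factor $\mu I-A^2$ with $\mu>0$ cannot annihilate a nonzero state whose output alternates in sign at the even instances, and that it removes at most one alternation. After a shift in time, a nonzero state missed by $2n-1$ samples would have $n$ alternations. It would therefore survive $n$ such factors, which the Cayley--Hamilton theorem forbids.

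The ingredients have a long history. Dividing by one mode and then differentiating is the classical way to count zeros of exponential sums \cite[Part~V]{ps}. The first half of our lemma is a form of the discrete Rolle theorem, for which see Hartman \cite{har}. Allowing a zero to count with either sign goes back to Gantmacher and Krein \cite{gk}. What we add is to apply these ideas directly to state vectors, so that observability and the characteristic polynomial do all the remaining work. The sample bounds themselves are not new.

Section~\ref{sec:prob} fixes the setting, and Section~\ref{sec:alt} contains the lemma. The theorem is proved in Section~\ref{sec:schemes}, followed by the optimal bound and by brief proofs of the other two theorems of \cite{klm}. Section~\ref{sec:con} concludes.

\section{Problem formulation}
\label{sec:prob}

We work with the system
\begin{align}
	x(t+1)&=Ax(t)+Bu(t), \label{eq:sysx}\\
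	y(t)&=Cx(t)+Du(t), \label{eq:sysy}
\end{align}
with state $x(t)\in\mathbb{R}^n$, known input $u$ and scalar output $y$, so that $C\in\mathbb{R}^{1\times n}$. If two initial states differ by $\xi$, their outputs at time $t\in\mathbb{N}_0$ differ by $CA^t\xi$. This motivates the following notion from \cite{klm}.

\begin{defi}[Sample-based observability]
	Let $K=\{t_1,\ldots,t_l\}\subset\mathbb{N}_0$ be a set of distinct sampling instances. The system (\ref{eq:sysx})-(\ref{eq:sysy}) is sample-based observable on $K$ if
	\begin{align}
		\mathcal{O}_K=\begin{pmatrix}CA^{t_1}\\ \vdots\\ CA^{t_l}\end{pmatrix}
	\end{align}
	has rank $n$, i.e., if $\mathcal{O}_K\xi=0$ implies $\xi=0$.
\end{defi}

Recall that a pair $(F,C)$ is observable if and only if $x=0$ is the only vector with $CF^kx=0$ for all $k\in\mathbb{N}_0$. The standing assumptions are those of \cite{klm}.

\begin{ass}\label{ass:obs}
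	The pair $(A,C)$ is observable.
\end{ass}

\begin{ass}\label{ass:inv}
	Zero is not an eigenvalue of $A$.
\end{ass}

The eigenvalues of $A$ are listed with algebraic multiplicity as $\lambda_1,\ldots,\lambda_n$. The Cayley--Hamilton theorem gives $\prod_{j=1}^n(\lambda_jI-A)=0$. Multiplying by $\prod_{j=1}^n(\lambda_jI+A)$, we obtain
\begin{align}
	\prod_{j=1}^n(\lambda_j^2I-A^2)=0. \label{eq:ch}
\end{align}

\section{Sign alternation of the output}
\label{sec:alt}

Throughout this section, $(F,C)$ is an observable pair with $F\in\mathbb{R}^{n\times n}$.

\begin{defi}[Alternating states]
	For $m\in\mathbb{N}_0$, let $S_m$ be the set of \emph{nonzero} $x\in\mathbb{R}^n$ for which there are integers $0\leq k_0<\cdots<k_m$ with
	\begin{align}
		(-1)^i\,CF^{k_i}x\geq 0,\quad i=0,\ldots,m. \label{eq:alt}
	\end{align}
\end{defi}

Since the inequalities are weak, zeros of the output produce alternations:
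\begin{itemize}
	\item[(Z)] If $x\neq0$ and $CF^kx=0$ for $m$ distinct $k\in\mathbb{N}_0$, then $x$ or $-x$ belongs to $S_m$.
\end{itemize}
Indeed, take these zeros as $k_0,\ldots,k_{m-1}$, take any later instance as $k_m$, and choose the sign that satisfies the last inequality in (\ref{eq:alt}).

\begin{lem}\label{lem:step}
	If $m\geq1$, $\mu>0$ and $x\in S_m$, then $(\mu I-F)x\in S_{m-1}$.
\end{lem}

\begin{proof}
	Put $x'=(\mu I-F)x$ and $z(k)=\mu^{-k}CF^kx$, so that
	\begin{align}
		\mu^{-k-1}CF^kx'=z(k)-z(k+1). \label{eq:diff}
	\end{align}
	With $k_0,\ldots,k_m$ as in (\ref{eq:alt}), telescoping gives, for $0\leq i<m$,
	\begin{multline*}
		\sum_{k=k_i}^{k_{i+1}-1}\mu^{-k-1}(-1)^i\,CF^kx'\\
		=(-1)^iz(k_i)+(-1)^{i+1}z(k_{i+1})\geq0.
	\end{multline*}
	Some term of this sum is nonnegative, so there is $k_i'$ with $k_i\leq k_i'<k_{i+1}$ and $(-1)^iCF^{k_i'}x'\geq0$. Thus $x'$ satisfies (\ref{eq:alt}) at the instances $k_0'<\cdots<k_{m-1}'$.

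	If $x'=0$, then $z$ is constant by (\ref{eq:diff}). Since $z(k_0)\geq0\geq z(k_1)$, the constant is zero, and observability gives $x=0$. This is excluded, so $x'\neq0$.
\end{proof}

\section{Sampling schemes}
\label{sec:schemes}

\subsection{Arbitrary samples for real eigenvalues}

We can now prove the main theorem.

\begin{thm}[{\cite[Thm.~1]{klm}}]\label{thm:main}
	Let Assumptions \ref{ass:obs} and \ref{ass:inv} hold, let all eigenvalues of $A$ be real, and let $(A^2,C)$ be observable. Then the system is sample-based observable on every set $K$ of $2n-1$ instances.
\end{thm}

\begin{proof}
	Suppose that $\mathcal{O}_K\xi=0$ with $\xi\neq0$, and set $F=A^2$. At least $n$ instances in $K$ have the same parity $r\in\{0,1\}$. The vector $x=A^r\xi$ is nonzero by Assumption~\ref{ass:inv}, and $CF^kx=0$ whenever $2k+r\in K$. By (Z), one of $\pm x$ lies in $S_n$. Applying Lemma~\ref{lem:step} with $\mu=\lambda_1^2,\ldots,\lambda_n^2$ in turn yields
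	\begin{align*}
		\prod_{j=1}^n(\lambda_j^2I-A^2)\,x\neq0,
	\end{align*}
	which contradicts (\ref{eq:ch}).
\end{proof}

\begin{rem}
	Apart from the Cayley--Hamilton theorem, this proof imports nothing. It uses only arithmetic and comparisons, and so it holds verbatim over any ordered field containing the eigenvalues. A repeated eigenvalue merely repeats a factor in (\ref{eq:ch}). This replaces the analysis of Jordan blocks and multiple roots in \cite{klm} and the exponential polynomials in \cite{raj}.
\end{rem}

If the eigenvalues share a sign, there is no need to square $A$. The positive case below is \cite[Cor.~1]{klm}.

\begin{cor}\label{cor:pos}
	Let Assumption \ref{ass:obs} hold, and let the eigenvalues of $A$ be real and either all positive or all negative. Then the system is sample-based observable on every set $K$ of $n$ instances.
\end{cor}

\begin{proof}
	Let $F$ be whichever of $\pm A$ has positive eigenvalues. The pair $(F,C)$ is observable. If $\mathcal{O}_K\xi=0$ with $\xi\neq0$, then one of $\pm\xi$ lies in $S_n$ by (Z). Lemma~\ref{lem:step} gives $\prod_{j=1}^n(|\lambda_j|I-F)\xi\neq0$, contrary to the Cayley--Hamilton theorem.
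\end{proof}

\subsection{The optimal number of samples}

One sample can be saved by stopping two factors earlier and choosing the parity with care. This recovers the bound of \cite{hag} and \cite{dre}. The idea of comparing signs at even and odd instances is also used, for diagonalizable matrices, in \cite[Thm.~8]{raj}.

\begin{thm}\label{thm:opt}
	Let $n\geq2$ and let the hypotheses of Theorem~\ref{thm:main} hold. Then the system is sample-based observable on every set $K$ of $2n-2$ instances.
\end{thm}

\begin{proof}
	Suppose that $\mathcal{O}_K\xi=0$ with $\xi\neq0$, and set $F=A^2$. The proof of Theorem~\ref{thm:main} rules out $n$ instances of equal parity, so $K$ contains $n-1$ of each. Since $2n-2\geq n$, Corollary~\ref{cor:pos} allows us to assume $\lambda_1>0>\lambda_2$. Let
	\begin{align*}
		v=\prod_{j=3}^n(\lambda_j^2I-A^2)\,\xi,
	\end{align*}
	with $v=\xi$ if $n=2$. By the Cayley--Hamilton theorem, $(\lambda_1I-A)(\lambda_2I-A)v=0$. Hence $CA^tv=a\lambda_1^t+b\lambda_2^t$ for some $a,b\in\mathbb{R}$ and all $t\in\mathbb{N}_0$. Choose $r\in\{0,1\}$ with $(-1)^rab\geq0$.

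	By (Z), one of $\pm A^r\xi$ lies in $S_{n-1}$. After $n-2$ applications of Lemma~\ref{lem:step}, one of $\pm A^rv$ lies in $S_1$. However, the two terms of
	\begin{align*}
		CF^kA^rv=a\lambda_1^{2k+r}+(-1)^rb\,|\lambda_2|^{2k+r}
	\end{align*}
	do not have opposite signs. This sequence is therefore always positive, always negative, or identically zero. The first two cases violate (\ref{eq:alt}) for $m=1$. In the third, $A^rv=0$ by observability, whereas $0\notin S_1$.
\end{proof}

\begin{rem}
	For every $n\geq2$, the construction in \cite[Thms.~9 and~10]{raj} gives a diagonal system that satisfies these hypotheses and is not sample-based observable on some set of $2n-3$ instances. None of our proofs relies on this fact.
\end{rem}

\subsection{Regular and shifted samples}

For completeness, we prove the other two theorems of \cite{klm}, again without Jordan coordinates. Complex eigenvalues are now allowed. Call $\Delta\in\mathbb{N}$ \emph{non-pathological} if $\lambda_p^\Delta\neq\lambda_q^\Delta$ whenever $\lambda_p\neq\lambda_q$. The first proof adapts the textbook argument for sampled continuous-time systems \cite{cf}. It uses the Hautus test: $(F,C)$ is observable if and only if no complex eigenvector $v$ of $F$ satisfies $Cv=0$.

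\begin{thm}[{\cite[Thm.~2]{klm}}]\label{thm:reg}
	Let Assumptions \ref{ass:obs} and \ref{ass:inv} hold and let $\Delta$ be non-pathological. Then, for every $t\in\mathbb{N}_0$, the system is sample-based observable on $\{t,t+\Delta,\ldots,t+(n-1)\Delta\}$.
\end{thm}

\begin{proof}
	As $A^t$ is invertible, it suffices to show that $(A^\Delta,C)$ is observable. Let $v$ be an eigenvector of $A^\Delta$. Its eigenvalue is $\lambda^\Delta$ for some eigenvalue $\lambda$ of $A$. Write $s^\Delta-\lambda^\Delta=g(s)(s-\lambda)$. Since $\lambda\neq0$, each root $s$ of $g$ satisfies $s\neq\lambda$ and $s^\Delta=\lambda^\Delta$, and so is not an eigenvalue of $A$. Thus $g(A)$ is invertible and $Av=\lambda v$. Assumption~\ref{ass:obs} gives $Cv\neq0$.
\end{proof}

\begin{thm}[{\cite[Lem.~5 and Thm.~3]{klm}}]\label{thm:shift}
	Let Assumptions \ref{ass:obs} and \ref{ass:inv} hold and let $\Delta$ be non-pathological. If $K\neq\emptyset$ and $\operatorname{rank}\mathcal{O}_K<n$, then
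	\begin{align*}
		\operatorname{rank}\mathcal{O}_{K\cup(K+\Delta)}>\operatorname{rank}\mathcal{O}_K.
	\end{align*}
	In particular, if $n=3$ and $C\neq\alpha CA^t$ for all $\alpha\in\mathbb{R}$ and $t\in\mathbb{N}$, then the system is sample-based observable on $\{t_1,t_2,t_1+\Delta,t_2+\Delta\}$ for any $t_1\neq t_2$.
\end{thm}

\begin{proof}
	If the rank does not grow, the row space of $\mathcal{O}_K$ is invariant under right multiplication by $A^\Delta$. For $t\in K$, it then contains $CA^{t+j\Delta}$ for all $j\in\mathbb{N}_0$, and so has dimension $n$ by Theorem~\ref{thm:reg}, a contradiction. For the second claim, $C\neq0$ and $A$ is invertible, so the hypothesis makes $CA^{t_1}$ and $CA^{t_2}$ linearly independent. The first claim raises the rank from two to three.
\end{proof}

\section{Conclusion}
\label{sec:con}

For single-output systems with real nonzero eigenvalues and $(A^2,C)$ observable, the sufficiency of any $2n-1$ samples follows from a telescoping sum and the Cayley--Hamilton theorem. The same lemma gives $n$ samples when the eigenvalues share a sign, and the optimal $2n-2$ samples for mixed signs. The argument depends on the positivity of the numbers $\lambda_j^2$, so it does not address arbitrary sampling instances for general complex eigenvalues.

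\begin{thebibliography}{99}

\bibitem{wang}
L. Y. Wang, C. Li, G. Yin, L. Guo, and C.-Z. Xu, ``State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations'', {\it IEEE Transactions on Automatic Control}, vol. 56, no. 11, pp. 2639--2654, 2011.

\bibitem{zeng}
S. Zeng and F. Allg\"ower, ``A general sampled observability result and its applications'', in {\it Proc. 55th IEEE Conference on Decision and Control}, 2016, pp. 3997--4002.

\bibitem{klm}
I. Krauss, V. G. Lopez, and M. A. M\"uller, ``Sample-based observability of linear discrete-time systems'', in {\it Proc. 61st IEEE Conference on Decision and Control}, 2022.

\bibitem{raj}
R. Rajaei, ``Phase retrieval from power-generated samples: Characterizations and sharp bounds for real spectra'', arXiv:2612.23443, 2026.

\bibitem{hag}
T. R. Hagedorn, ``Zeros of a real linear recurrence of degree $n\geq4$'', {\it C. R. Math. Acad. Sci. Soc. R. Can.}, vol. 27, 2005.

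\bibitem{dre}
J. Dreibelbis, doctoral dissertation, 2010, Lemma 2.2.5, as quoted in \cite{raj}.

\bibitem{ps}
G. P\'olya and G. Szeg\H{o}, {\it Problems and Theorems in Analysis II}, Springer, 1976.

\bibitem{har}
P. Hartman, ``Difference equations: disconjugacy, principal solutions, Green's functions, complete monotonicity'', {\it Transactions of the American Mathematical Society}, vol. 246, pp. 1--30, 1978.

\bibitem{gk}
F. R. Gantmacher and M. G. Krein, {\it Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, revised ed., AMS Chelsea, 2002.

\bibitem{cf}
T. Chen and B. A. Francis, {\it Optimal Sampled-Data Control Systems}, Springer, London, 1995.

\end{thebibliography}
\end{document}
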